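# Non-Ground Evidence in Probabilistic Logic Programs: When the Order of Observations Matters

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the probabilistic logic programs of Ngo and Haddawy, an evidence atom may contain variables. It can then stand for infinitely many observations whose conjunction has probability zero. We ask when the posterior is independent of the order in which these observations are absorbed. Suppose that the evidence reports the lowest value of each observed variable, and that no table excludes this value. We prove that the order is irrelevant if the cumulative form of every table is log-supermodular. For a family of tables that is two-valued or contains the noisy-OR tables, this condition is also necessary: one violating table yields a program whose posterior swings forever between nearly 0 and nearly 1. Thus noisy-OR programs can always be conditioned on "no alarm rings", but not always on "every alarm rings". For finite-state temporal programs with positive rational tables and one evidence atom, we give an exact spectral criterion for order independence and show that deciding it is $\Pi^0_1$-complete.

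## 1 Introduction

A first-order language lets one describe infinitely many random variables in a few sentences. It also lets one observe infinitely many at once. Ngo and Haddawy [17] define evidence as a set of atoms with coherent ground instances, so the atom $alarm(X,no)$, which says that nobody's alarm rang, is legitimate evidence. Their completeness theorem for query answering covers only finite ground evidence.

Non-ground evidence typically has probability zero, so Bayes' rule does not apply to it. The martingale convergence theorem does not help either, since it concerns almost every record of observations and we are given one particular record. The natural remedy is to absorb the ground instances one at a time and pass to the limit. But the program specifies no order for them, and a declarative semantics should not depend on one. We ask when the limit exists and is the same for all orders.

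We answer this question at two levels. The first is that of combining rules, which build the conditional probability tables of a program. We consider evidence that reports lowest values, such as *no* or *normal*, and tables that never exclude them. Order independence then follows from one local inequality on each table. When the variables are two-valued, or when noisy-OR is available, a family of tables guarantees order independence only if all its members satisfy the inequality. Noisy-OR satisfies it, while averaging and logistic rules do not. The positive half rests on a correlation inequality for many-valued networks, which builds on work in percolation [2, 3] and spin systems [15].

The second level is that of individual programs. For finite-state temporal programs with positive tables and one evidence atom, order independence holds exactly when each best explanation of the full record is also a best explanation of every periodic part of it. This property turns out to be undecidable.

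## 2 Programs and Evidence

By a *program* we mean a program of [17] whose combined relevant probabilistic base is completely quantified and consistent, and whose relevant atoms have finite rank. We use only the following consequences.

A program defines a countable directed acyclic graph of random variables, each with finitely many ancestors. A variable takes values in a finite set, which we order and write as $\{0,\ldots,m\}$. A root has a *prior*. Every other variable has a *table* $K(y|x)$, where $x$ lists the values of its parents, or *causes*. The distribution $Pr$ is that of the Bayesian network: on each finite ancestral set, it is the product of the priors and tables.

*Evidence* is a finite set of atoms, possibly containing variables. Its relevant ground instances are the *observations*. We assume that each finite set of observations has positive probability. The evidence is *negative* if every observation asserts the value 0. A *query* is a finite conjunction of relevant ground atoms.

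**Definition 1** *Given an enumeration of the observations, let $S_n$ consist of the first $n$. The evidence is* **order independent** *if, for every query $G$, the sequence $Pr(G|S_n)$ converges along every enumeration, with the same limit for all enumerations.*

**Example 1** An alarm is faulty with probability $1/2$. On each day $t\ge0$ it rings with probability $1/2$, except that a faulty alarm which rang the day before rings with probability $3/4$. The evidence is $alarm(T,no)$.

If the days are absorbed in their natural order, the posterior of a fault stays at $1/2$. For a general finite set of days, factor the likelihood in time order. An observed day that follows an unobserved day has probability at most $3/8$ given a fault, against $1/2$ otherwise. Every other observed day has probability $1/2$ in both cases. Now enumerate two even days, then one odd day, and so on. The number of gaps grows without bound, so the posterior of a fault tends to 0.

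## 3 Combining Rules and Cascade Tables

We order tuples coordinatewise. A strictly positive function $L$ on a finite product of finite chains is *log-supermodular* (LSM) if
$$L(z\vee z')\,L(z\wedge z')\ge L(z)\,L(z')\qquad\text{for all }z,z'.$$
Setting two coordinates equal preserves this property. We also need two standard facts [12].

**Proposition 1** *(1) A strictly positive function is LSM if the inequality holds whenever $z,z'$ differ in exactly two coordinates. (2) If $L(y,z)$ is LSM and the weights $c(y)\ge0$ are not all zero, then $\sum_y c(y)L(y,z)$ is LSM.*

**Definition 2** *A table $K$ is* **proper** *if $K(0|x)>0$ for all $x$. A proper table is a* **cascade table** *if its cumulative form $F(t|x)=\sum_{y\le t}K(y|x)$ is LSM as a function of $(t,x)$.*

For a cascade table, $s\le t$ and $x\le x'$ imply
$$\frac{F(s|x')}{F(t|x')}\le\frac{F(s|x)}{F(t|x)}.\tag{1}$$
Taking $t=m$ shows that $F(s|x)$ is nonincreasing in $x$.

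Call a table *two-valued* if its effect and all its causes have two values. By Proposition 1, a proper two-valued table is a cascade table exactly when $q(x)=K(0|x)$ is nonincreasing and LSM. These are the activation rules of the decreasing cascade model [13], from which we take the name.

**Example 2** A *noisy-OR table* has a two-valued effect and $K(0|x)=q_0\prod_i q_i(x_i)$. Here all factors lie in $(0,1]$, each $q_i$ is nonincreasing, and the causes may have any number of values. Every noisy-OR table is a cascade table.

The generalized noisy-OR of Díez [8] has $F(t|x)=F_0(t)\prod_iF_i(t|x_i)$. When proper, it is a cascade table exactly when each $F_i$ satisfies (1). It is not enough that each cause makes the effect stochastically larger. For instance, the cumulative rows $(.3,.9,1)$ and $(.2,.3,1)$ violate (1).

We study a combining rule through the set of tables it produces.

**Definition 3** *Let $\Gamma$ be a set of proper tables. A* **$\Gamma$-program** *has all its tables in $\Gamma$ and arbitrary priors. The set $\Gamma$ is* **safe** *if negative evidence is order independent in every $\Gamma$-program.*

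## 4 The Posterior under Negative Evidence

In this section we show that cascade tables are safe. Their joint distribution need not be log-supermodular, since a positive finding can make its causes compete. We work instead with the likelihood functions passed from effects to causes.

### 4.1 A Correlation Inequality

We repeatedly use the following elementary fact. Multiplying a distribution on a chain by a positive nondecreasing function, and normalizing, makes it stochastically larger.

**Lemma 1** *Let $K$ be a cascade table or a prior, and let $x\le x'$. Let $L,L'$ be positive functions of $y$, with $L$ nonincreasing and $L'/L$ nondecreasing. Then the distribution proportional to $K(y|x')L'(y)$ stochastically dominates the one proportional to $K(y|x)L(y)$.*

*Proof.* By the fact just stated, it suffices to treat $L'=L$. This case is trivial for a prior.

For a table, write $L(y)=\sum_t c_t\,1[y\le t]$ with $c_t\ge0$. We can sample from the distribution proportional to $K(y|x)L(y)$ in two steps. First draw $T=t$ with probability proportional to $c_tF(t|x)$. Then draw $y$ from $K(\cdot|x)$ conditioned on $y\le T$. Define $T'$ in the same way from $x'$. By (1), $F(t|x')/F(t|x)$ is nondecreasing in $t$, so $T'$ dominates $T$.

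Let $g$ be nondecreasing. Let $G(t)$ and $G'(t)$ be its means under $K(\cdot|x)$ and $K(\cdot|x')$, each conditioned on $y\le t$. Then $G$ is nondecreasing, and (1) gives $G'\ge G$. Hence $E\,G'(T')\ge E\,G(T')\ge E\,G(T)$. ∎

**Lemma 2** *Let $L(y,z)$ be positive, nonincreasing and LSM. Let $K$ be a prior, or a cascade table whose causes $x$ are among the coordinates of $z$. Then $\sum_yK(y|x)L(y,z)$ is a positive, nonincreasing, LSM function of $z$.*

*Proof.* Treat $x$ as separate from $z$, and put $H(x,z)=\sum_yK(y|x)L(y,z)$. It suffices to prove the three properties for $H$ and then identify coordinates. Positivity is clear. Setting $L(m+1,z)=0$ and summing by parts gives
$$H(x,z)=\sum_t c_t(z)F(t|x),\qquad c_t(z)=L(t,z)-L(t+1,z)\ge0.\tag{2}$$
So $H$ is nonincreasing in $x$ by (2), and in $z$ by its definition. By Proposition 1(1), three kinds of pairs of coordinates remain to be checked.

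- For two coordinates of $z$, apply Proposition 1(2) to $L$ with weights $K(y|x)$.
- For two coordinates of $x$, apply it to $F$ with weights $c_t(z)$.
- For one coordinate of each, let $z\le z'$. The ratio $H(x,z')/H(x,z)$ is the mean of $L(y,z')/L(y,z)$ under the distribution proportional to $K(y|x)L(y,z)$. The function being averaged is nondecreasing in $y$, because $L$ is LSM. By Lemma 1, the ratio is nondecreasing in $x$, as required. ∎

**Theorem 1** *Let $X=(X_1,\ldots,X_n)$ be a finite Bayesian network with cascade tables and arbitrary priors, and suppose $Pr(X\le a)>0$. Conditionally on $X\le a$, any two nondecreasing functions of $X$ have nonnegative covariance.*

*Proof.* Number the variables so that causes precede effects. For $0<\eta<1$, let $L_n(x)=\eta^{|\{i:x_i>a_i\}|}$. This function is positive, nonincreasing and LSM. Writing $K_i$ for the table or prior of $X_i$, define
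$$L_{i-1}(x_{<i})=\sum_{x_i}K_i(x_i|x_{<i})\,L_i(x_{\le i}).$$
By Lemma 2, every $L_i$ has the same three properties.

The distribution proportional to $L_n\cdot Pr$ is generated by drawing the $x_i$ in turn, with probabilities $K_i(x_i|x_{<i})L_i(x_{\le i})/L_{i-1}(x_{<i})$. By Lemma 1, this law is stochastically nondecreasing in $x_{<i}$. Draw each $x_i$ by applying its conditional quantile function to a fresh uniform variable. Then $X$ is a nondecreasing function of independent variables, and Harris' inequality [11] gives nonnegative covariance. Finally, let $\eta\to0$. ∎

### 4.2 Convergence

**Theorem 2** *In a program whose tables are cascade tables, negative evidence is order independent. Moreover:*

*(1) For every increasing event $U$ on finitely many variables, $Pr(U|S)$ is nonincreasing in the finite set $S$ of observations.*

*(2) For every query $G$ and every enumeration, $\sum_n|Pr(G|S_{n+1})-Pr(G|S_n)|\le2$.*

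*Proof.* Let $S\subseteq S'$, and take a finite ancestral network containing the variables of $S'$ and $U$. The condition $S$ has the form $X\le a$, where $a$ is 0 on the observed variables and maximal elsewhere. The event $S'$ is decreasing. Theorem 1 therefore gives $Pr(U|S')\le Pr(U|S)$, which is claim (1).

Every finite set of observations is eventually contained in $S_n$. So along every enumeration, $Pr(U|S_n)$ decreases to $\inf_S Pr(U|S)$.

A satisfiable query has the form $Y=b$ for a finite tuple $Y$ of variables. Its indicator is the difference of the indicators of the increasing events $\{Y\ge b\}$ and $\{Y\ge b,\ Y\ne b\}$. This gives order independence and claim (2). ∎

The limits form a consistent family of finite-dimensional distributions, so they define a posterior on the whole program. For an increasing event, running any exact query procedure on a finite part of the evidence gives an upper bound on its posterior. These bounds converge in whatever order the evidence is grounded. We make no claim about the rate.

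## 5 Unsafe Tables

We now prove the converse. The failure occurs for the most natural enumeration, which lists observations by the depth of their terms.

**Theorem 3** *Let $\Gamma$ be a set of proper tables that either consists of two-valued tables or contains all noisy-OR tables. Suppose some member of $\Gamma$ is not a cascade table. Then for every $0<\varepsilon<1/2$ there are a $\Gamma$-program with a bounded-degree network, negative evidence of at most two atoms, and a ground atom $G$ with the following property. When the observations are listed by term depth, $Pr(G|S_n)$ is infinitely often below $\varepsilon$ and infinitely often above $1-\varepsilon$.*

The programs use one constant $nil$ and unary function symbols $f_1,\ldots,f_D$, so their terms form a $D$-ary tree. To *pin* a cause is to make it a private root whose prior is concentrated on one value.

**Definition 4** *A* **link** *is a finite network with tables in $\Gamma$, two distinguished roots, and a childless non-root variable $e$. Each distinguished root is confined to two of its values, coded $0<1$. Let $W(a,b)$ be the probability of $e=0$ when these roots have codes $a,b$. The link is* **repulsive** *if $W$ is nonincreasing and*
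$$W(0,0)\,W(1,1)<W(0,1)\,W(1,0).\tag{3}$$

**Lemma 3** *If $\Gamma$ has a repulsive link, the conclusion of Theorem 3 holds.*

*Proof.* Introduce roots $u_1(X)$ and $u_2(X)$ of the two types that the link accepts. For each $k\le D$, place one copy of the link on $(u_1(X),u_2(f_k(X)))$ and another on $(u_1(f_k(X)),u_2(X))$. Index the internal variables of both copies by $f_k(X)$, and call their final predicates $e_1$ and $e_2$. This takes finitely many sentences. The evidence is $\{e_1(X,0),e_2(X,0)\}$.

The links connected to $u_1(nil)$ form a $D$-ary tree whose levels alternate between the two types. Put
$$\varphi_1(\lambda)=\frac{W(1,0)+W(1,1)\lambda}{W(0,0)+W(0,1)\lambda},\qquad \varphi_2(\lambda)=\frac{W(0,1)+W(1,1)\lambda}{W(0,0)+W(1,0)\lambda}.$$
Both functions are strictly decreasing by (3). Also $\varphi_i(1)<1$. Indeed, monotonicity of $W$ gives $\varphi_i(1)\le1$, and equality would make $W$ independent of one argument, contrary to (3). Give $u_i$ the prior odds $\varphi_i(1)^{-D}$ in favor of code 1.

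Condition on all observations of depth at most $N$. Let $\lambda_j$ be the odds of a root at level $j$, given only the observed links below it. If $i$ denotes the type of the level in question, then
$$\lambda_N=\varphi_i(1)^{-D},\qquad \lambda_j=\big(\varphi_i(\lambda_{j+1})/\varphi_i(1)\big)^D\quad(j<N).$$
Let $M=1/\varepsilon$. Choose $D$ so large that, for $i=1,2$,
$$\varphi_i(1)^{-D}\ge M,\qquad \big(\varphi_i(1/M)/\varphi_i(1)\big)^D\ge M,\qquad \big(\varphi_i(M)/\varphi_i(1)\big)^D\le 1/M.$$
By induction, $\lambda_j\ge M$ when $N-j$ is even, and $\lambda_j\le1/M$ when it is odd. The posterior odds of $u_1(nil)$ are $\lambda_0$, so they alternate with the parity of $N$. ∎

*Proof of Theorem 3.* Let $K\in\Gamma$ fail to be a cascade table.

*Case 1: $\Gamma$ contains all noisy-OR tables.* By Proposition 1(1), the cumulative form $F$ violates log-supermodularity in some pair of coordinates. Let $y$ have table $K$, and pin the causes outside this pair at the values where the violation occurs. For the moment, allow noisy-OR factors to be zero.

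Suppose first that the pair consists of two causes, with the violation at level $t$. Use these causes as the distinguished roots. Give $e$ the single cause $y$ with factor $1[y\le t]$. Then $W=F(t|\cdot)$ satisfies (3).

Otherwise the pair consists of the level and one cause. There are then $s<t$ and values $x<x'$ of that cause with $F(s|x)/F(t|x)<F(s|x')/F(t|x')$. Use this cause as the first root, and a new two-valued variable $z$ as the second. Let $o$ be a noisy-OR of $y,z$ with factors $1[y\le s]$ and $1[z=0]$. Let $e$ be a noisy-OR of $y,o$ with factors $1[y\le t]$ and $2^{-o}$. Then
$$W(\cdot,0)=\tfrac12\big(F(t|\cdot)+F(s|\cdot)\big),\qquad W(\cdot,1)=\tfrac12F(t|\cdot),$$
and (3) holds again.

In either construction, replace the zero factors by a positive number small enough to preserve (3). Then add the two distinguished roots as further causes of $e$, each with factor 1 up to its lower value and $\eta$ above it. This multiplies $W(a,b)$ by $\eta^{a+b}$. It preserves (3), and for small $\eta>0$ it makes $W$ nonincreasing. Lemma 3 applies.

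*Case 2: $K$ is two-valued and $q=K(0|\cdot)$ is nonincreasing.* Then $q$ violates log-supermodularity in two causes. Pinning the others makes $K$ itself a repulsive link.

*Case 3: $K$ is two-valued and $q$ is not nonincreasing.* Pin all causes but one so that $q(1)>q(0)$. Let $u(nil)$ be a fair coin. Let each of $u(f_1(X)),\ldots,u(f_D(X))$ and $e(X)$ depend on $u(X)$ through this table. The evidence is $e(X,0)$.

Put $\kappa=q(1)/q(0)>1$. The posterior odds $\Lambda_N$ of $u(nil)=1$, given the observations of depth at most $N$, satisfy
$$\Lambda_0=\kappa,\qquad\Lambda_{N+1}=\kappa\,\varphi(\Lambda_N)^D,\qquad \varphi(\Lambda)=\frac{q(1)+(1-q(1))\Lambda}{q(0)+(1-q(0))\Lambda}.$$
Here $\varphi$ is strictly decreasing and $\varphi(1)=1$. Let $M=\max(\kappa,1/\varepsilon)$, and choose $D$ with $\kappa\varphi(\kappa)^D\le1/M$ and $\kappa\varphi(1/\kappa)^D\ge M$. Then $\Lambda_N\le1/M$ for odd $N$, and $\Lambda_N\ge M$ for even $N\ge2$. ∎

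Theorems 2 and 3 together give the classification.

**Theorem 4 (Safe Combining Rules)** *Let $\Gamma$ be a set of proper tables that consists of two-valued tables or contains all noisy-OR tables. Then $\Gamma$ is safe if and only if all its members are cascade tables.*

**Example 3** Let a two-valued table have all entries in $(0,1)$, with $q$ nonincreasing. Fix all causes but two, and write the four values of $q$ as $r$, $r-\alpha$, $r-\beta$ and $r-\alpha-\beta+\gamma$. Log-supermodularity says that $r\gamma\ge\alpha\beta$.

An averaging rule has $\gamma=0$, so it is unsafe as soon as two causes have an effect. A logistic table with two positive weights is also unsafe, because $\ln q$ is a strictly concave function of the weighted sum.

Evidence that every alarm rang becomes negative evidence when 0 and 1 are exchanged in all variables. The condition for safety then reads $-(1-r)\gamma\ge\alpha\beta$. The two conditions together force $\gamma=\alpha\beta=0$ on every such square, so $q$ is additive and depends on at most one cause. Hence no such table with two effective causes is safe for both kinds of evidence. In particular, a noisy-OR with $q_0<1$ and two effective causes is unsafe for positive findings.

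## 6 Temporal Programs

A particular program may be order independent although its tables are unsafe. We now decide the matter for programs like that of Example 1.

**Definition 5** *A* **positive temporal program** *has a finite network of static variables and a slice of finitely many variables for each time $t\ge0$. The causes of a variable in slice $t$ are static or lie in slices $t-1$ and $t$. The tables are the same for all $t\ge1$. All entries of all priors and tables are positive rationals. The evidence is one atom $e(T,0)$.*

### 6.1 A Spectral Criterion

Let $\theta$ range over the joint values of the static variables. Given $\theta$, the slices form a Markov chain with a positive initial row vector $\pi_\theta$ and a positive transition matrix $T_{\theta,0}$. Let $T_{\theta,1}$ be this matrix with the rows in which $e\ne0$ set to zero.

We describe a finite set of observed times by a binary word $w$, where 1 means observed. Let $T_{\theta,w}$ be the corresponding product of matrices, and $\rho_\theta(w)$ its spectral radius. The likelihood of the observations is $f_\theta(w)=\pi_\theta T_{\theta,w}\mathbf 1$. Appending zeros to $w$ does not change it. We say that $\theta$ *best explains* $w$ if it maximizes $\rho_\theta(w)$.

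**Theorem 5** *The evidence of a positive temporal program is order independent if and only if every $\theta$ that best explains the word $1$ best explains every nonempty word. If the condition fails for $\theta^*$, the posterior of $\theta^*$ stays bounded away from 0 in time order, and tends to 0 along another enumeration.*

*Proof.* Write $\ell_\theta=\ln f_\theta$. Multiplication by $T_{\theta,0}$ or $T_{\theta,1}$ discards some coordinates of a positive row vector, possibly none, and applies a positive matrix to the rest. By Birkhoff's theorem [4], it has bounded image in Hilbert's projective metric and contracts that metric by a factor $\gamma<1$. So there is a constant $C$ such that $\pi_\theta T_{\theta,uv}$ and $\pi_\theta T_{\theta,u'v}$ are always within distance $C\gamma^{|v|}$. Pairing them with $T_{\theta,w}\mathbf 1$ and $T_{\theta,w'}\mathbf 1$ gives
$$|\ell_\theta(uvw)-\ell_\theta(uvw')-\ell_\theta(u'vw)+\ell_\theta(u'vw')|\le C\gamma^{|v|}.\tag{4}$$
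We take $C$ and $\gamma$ common to all $\theta$. It follows that
$$|\ell_\theta(uw)-\ell_\theta(u)-\ell_\theta(w)|\le C,\qquad|\ell_\theta(w)-\ln\rho_\theta(w)|\le C.\tag{5}$$
The first bound is (4) with $u',v,w'$ empty. The second follows from the first, since $\ell_\theta(w^k)/k\to\ln\rho_\theta(w)$.

*Necessity.* Suppose that $\theta^*$ best explains 1, but $\delta=\ln\rho_\theta(w)-\ln\rho_{\theta^*}(w)>0$ for some $\theta$ and $w$. By (5), the posterior of $\theta^*$ given $1^N$ is bounded away from 0.

Put $g=\ell_\theta-\ell_{\theta^*}$. By (5), there is a constant $C'$ with two properties. Changing one letter of a word changes $g$ by at most $C'$. Also $g(uw^kw')\ge g(u)+k\delta-C'$ for all $u$, all $k\ge0$ and all prefixes $w'$ of $w$.

Fix $k$ with $k\delta\ge2C'+1$, and enumerate in stages. In each stage, first observe the earliest unobserved time. Then append $w^k$ to the current word, one observation at a time. Every time is eventually observed. Each stage raises $g$ by at least 1, and within a stage $g$ stays above its starting value minus $2C'$. So $g\to\infty$, and the posterior of $\theta^*$ tends to 0.

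*Sufficiency.* For each $N$, every enumeration eventually produces only words of the form $1^Nw$. It therefore suffices to prove convergence as $N\to\infty$, uniformly in $w$. Fix $\theta^*$ that best explains 1, and again put $g=\ell_\theta-\ell_{\theta^*}$. By the hypothesis and (5), $g\le2C$.

If $\theta$ does not best explain 1, then $g(1^Nw)\le g(1^N)+4C$, which tends to $-\infty$.

If $\theta$ does best explain 1, then $|g|\le2C$. Put
$$\Delta=g(1^Nw)-g(1^N)=g(1^Nw0^N)-g(1^N0^N).$$
Applying (4) with $v=1^N$ and then with $v=0^N$ gives, for all $u,u'$,
$$|g(u1^Nw0^Nu')-g(u1^N0^Nu')-\Delta|\le4C\gamma^N.$$
Delete the copies of $w$ from $(1^Nw0^N)^k$ one at a time. Since $|g|\le2C$, we get $k|\Delta|\le4C+4kC\gamma^N$ for every $k$. Hence $|\Delta|\le4C\gamma^N$ for all $w$, which is the required Cauchy condition. Every ratio $f_\theta/f_{\theta^*}$ thus converges, and so does the posterior of $\theta$.

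Finally, fix $\theta$ and an assignment $Q$ to the first $n$ slices that agrees with the evidence. For $N\ge n$, its posterior given $\theta$ and $1^Nw$ is
$$\frac{\alpha_Q\,T_{\theta,1}^{N-n}\,T_{\theta,w}\mathbf 1}{\alpha\,T_{\theta,1}^{N-n}\,T_{\theta,w}\mathbf 1}$$
for fixed positive row vectors $\alpha_Q$ and $\alpha$. By contraction, the logarithm of this ratio varies with $w$ by $O(\gamma^{N-n})$. So it converges too, and with it the posterior of every query. ∎

In particular, a positive temporal program without static variables is always order independent.

### 6.2 Undecidability

One static variable is enough to make the criterion undecidable.

**Theorem 6** *Order independence of positive temporal programs is $\Pi^0_1$-complete. It remains so when all variables are two-valued and exactly one is static.*

*Proof.* Spectral radii of rational matrices are algebraic numbers and can be compared effectively. So Theorem 5 gives membership in $\Pi^0_1$.

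For hardness we use the emptiness problem for probabilistic automata, which is $\Pi^0_1$-complete [5, 18]. Its input is a rational probabilistic automaton over $\{a,b\}$, with acceptance probabilities $P(z)$, and a rational $\tau$. It asks whether $P(z)\le\tau$ for all words $z$.

Encode $a$ as $10$ and $b$ as $100$, and let $\bar z$ be the code of $z$. This encoding is injective. Define a function on binary words by
$$\psi(111)=-1,\qquad\psi(000\,\bar z\,11)=P(z)-\tau,\qquad\psi=0\text{ elsewhere}.$$
A rational weighted automaton computes $P(z)-\tau$. Replace its transitions by paths spelling their codes, attach the two markers, and add a separate path for $111$. This gives a rational representation $\psi(w)=\alpha B_{w_1}\cdots B_{w_k}\beta$. Pad it to dimension $n-1$, where $n$ is a power of two. For $0<\eta<1$, put
$$V_0=\begin{pmatrix}1&\eta\,\alpha B_0\\0&\eta B_0\end{pmatrix},\qquad V_1=\begin{pmatrix}1&\eta\,\alpha B_1\\ \eta B_1\beta&\eta B_1\end{pmatrix}.$$
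Let $R(w)$ be the upper left entry of $V_{w_1}\cdots V_{w_k}$, and write $r_j=R(w_1\cdots w_j)$. Split each path contributing to this entry at its last visit to the first state before time $k$. This gives $r_0=1$ and
$$r_k=r_{k-1}+\sum_{j\le k-2}r_j\,\eta^{k-j}\,\psi(w_{j+1}\cdots w_k).\tag{6}$$

Next we realize $R$ as a likelihood ratio. Let $H$ be the Sylvester–Hadamard matrix of order $n$. Its first row and column consist of ones, and $H^{-1}=H/n$. Set
$$A_0=\tfrac12HV_1H^{-1},\qquad A_1=HV_0H^{-1}-A_0.$$
Since $V_0$ fixes the first basis vector, the rows of $A_0+A_1$ sum to 1. As $\eta\to0$, all entries of $A_0$ and $A_1$ tend to $1/(2n)$. Choose a rational $\eta$ for which they are positive.

The program has one static fair coin $h$. A slice consists of $e$ and $\log_2n$ bits that encode a state $i$. If $h=0$, all slice variables are independent fair coins. If $h=1$, the chain moves from $(i,e)$ to $(j,e')$ with probability $A_{e'}(i,j)$, and the first slice is obtained by one such move from a uniform $i$. The chain rule factors these laws into positive rational tables. If $w$ contains $s$ ones, then $f_0(w)=2^{-s}$ and $f_1(w)=2^{-s}R(w)$. In particular, $R$ is always positive.

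On the word $1^N$, recurrence (6) reads $r_k=r_{k-1}-\eta^3r_{k-3}$ for $k\ge3$. By positivity the sequence is nonincreasing, so $r_k\le(1-\eta^3)r_{k-1}$. Thus $h=0$ alone best explains the word 1.

If $P(z)\le\tau$ for all $z$, then $\psi\le0$, and (6) gives $R\le1$. So $h=0$ best explains every word, and the evidence is order independent.

If $P(z)>\tau$ for some $z$, let $u=000\,\bar z\,11$. In $u^k$, the factor $000$ occurs only at the start of a copy of $u$, and $11$ only at its end. So the copies of $u$ are the only factors on which $\psi$ is nonzero. By (6), $R(u^k)=(1+\eta^{|u|}\psi(u))^k$, which grows exponentially. Then $h=0$ does not best explain $u$, and order independence fails. ∎

## 7 Related Work

Combining rules and non-ground evidence both come from Ngo and Haddawy [17], and combining rules were later adopted in Bayesian logic programs [14]. We know of no earlier classification of the rules under which such evidence has a meaning. Singla and Domingos [19] study Markov logic on infinite domains, where they give examples of non-uniqueness and a sufficient condition for uniqueness based on weak interactions. Theorem 2 needs no bound on the strength of the tables or on the degrees. Grove, Halpern and Koller [10] prove undecidability for conditional probabilities on growing finite domains. Ackerman, Freer and Roy [1] show that conditioning on a continuous variable can be uncomputable. Neither result concerns the order of a fixed set of observations.

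The closest predecessors of Theorem 1 are in probability theory. Van den Berg and Kahn [3], and van den Berg, Häggström and Kahn [2], prove correlation inequalities for a percolation cluster conditioned to avoid a set. Their results contain the two-valued noisy-OR case of Theorem 1, and also cover graphs with cycles, which we do not treat. Liggett [15] studies association under reweighting by decreasing log-supermodular functions, and essentially characterizes the continuous-time two-valued spin systems that preserve it. The class of functions in Lemma 2 is his, and the two-valued case of Theorem 1 is a discrete counterpart of his result. Lemma 1 is a form of a known property of the reversed hazard rate order [6]. For a single cause, total positivity of the conditional distribution function has been studied for copulas [9]. What we add is the inequality for networks of many-valued variables with many causes, and the proof that its hypothesis is exactly what order independence requires, under the assumptions of Theorem 4.

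Inequality (3) is the negative product synergy by which Wellman and Henrion [22] characterize explaining away. Lemma 3 amplifies it using the period-two behavior of repulsive Markov fields on trees, due to Spitzer [20].

The passage from periodic words to all words in Theorem 5 follows an idea of Livšic [16]. Chistikov, Kiefer, Murawski and Purser [7] prove that it is undecidable whether the ratio of the word probabilities of two labelled Markov chains is bounded. Theorem 6 obtains undecidability when all transitions are strictly positive, the observed value is fixed, and the only freedom is which observations to postpone. Its change of basis is a variant of Turakainen's construction [21].
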